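# A Short Proof of the Guarantees for a DC Relaxation Method with Binary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Qian and Pan [1] proposed a difference-of-convex relaxation algorithm (DCRA) for $\min_{x\in\{-1,1\}^n}f(Ax-b)$. Their main result bounds its iteration count, and the infeasibility and optimality gap of its output. We give a short proof by viewing the penalty as a sum of squared distances from unit vectors to a line. The termination analysis reduces to one orthogonal projection, and it needs a penalty of order $\epsilon^{-1/2}$ instead of $\epsilon^{-1}$. The closing "in particular" inequality of their gap theorem is false in general, as we show by an example with $n=2$. We prove a corrected form for all $n$, and the printed form for all $n\ge30$.

## I. Introduction

This paper concerns the problem

$$
\upsilon^*:=\min_{x\in\{-1,1\}^n}f(Ax-b),\tag{1}
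$$

with data $A\in\mathbb R^{r\times n}$, $b\in\mathbb R^r$ and a locally Lipschitz loss $f$. Two instances from [1] indicate its scope.

**Robust regression.** The loss $f=\|\cdot\|_1$ fits a sign vector to measurements containing outliers.

**Symbol detection.** The loss $f=\|\cdot\|_2^2$ decodes bits sent through a linear channel.

DCRA replaces the signs by unit vectors, smooths $f$, and uses a growing penalty to push the vectors onto a common line. Its guarantee has three parts: the inner loop is efficient [1, Theorem 1], the outer loop stops [1, Corollary 1], and the output is nearly binary with an explicit objective bound [1, Theorem 2]. We treat all three, under the same numbers.

### A. Related Work

The algorithm and its analysis descend from the work of Qian and Pan [2] on binary polynomial programs; see also [3]. In [2, Lemma 2] and [1, Lemma 1], the first inner step is controlled by bounding the column norms before normalization, bounding the normalizing matrix, and comparing with a rescaled rank-one matrix. Later steps are handled in [1, Proposition 2] by a separate argument with a sign-vector competitor, norm duality and a case analysis. We know of no shorter earlier treatment.

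Our tools have precedents. Bounding a squared distance by freezing the current projection is the distance majorization of Chi, Zhou and Lange [4]. Estimates for the normalization of a perturbed vector are standard for the generalized power method; see Liu, Yue and So [5, Proposition 1]. Our Lemma 1 is an elementary estimate of this kind, with the distance to a line in place of the distance to a point. Splitting columns at a threshold, as we do for Proposition 4, appears in Zhang [6, Lemma 2.2].

### B. Contributions

First, a single inequality, proved in two lines, replaces both termination arguments of [1]. It shows that two steps suffice once the penalty is large enough, and it lowers the required penalty. This is the main simplification.

Second, the output guarantee follows from the same geometry, without a full spectral decomposition. Our proof also closes a gap: [1] applies a Lipschitz bound at a matrix that need not lie in the set where the bound is assumed. The sufficient-decrease argument for Theorem 1 and the summation over stages in Theorem 2 are standard and are used in [1]. We claim no novelty for them.

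Third, we examine the last inequality of [1, Theorem 2]. It cannot be proved in full generality, because it is false. We correct it and give conditions under which the printed form holds. As a supplement, we bound the length of the inner loop independently of the penalty.

No result of [1] is used in the proofs.

### C. Organization

Sections II–IV give the notation, the geometric form of the penalty and the algorithm. Section V states the results, Section VI presents the counterexample, and Section VII concludes. Appendices A–C contain the whole proof of the three guarantees. Appendices D and E prove the two supplementary propositions.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $V_j$ for the $j$th column of $V$. The all-ones vector and matrix are $e$ and $E$, and $\circ$ is the entrywise product. Let $p=n+1$ and $2\le m\le p$, and set

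$$
\mathcal S=\{V\in\mathbb R^{m\times p}:\|V_j\|=1\ \forall j\},\qquad
\Omega=\{X\in\mathbb S^p_+:\operatorname{diag}(X)=e\}.
$$

The normal space of $\mathcal S$ at $V$ is $N_{\mathcal S}(V)=\{V\operatorname{Diag}(w):w\in\mathbb R^p\}$.

For $\delta>0$, the Moreau envelope is $\operatorname{env}_{\delta f}(z)=\min_y\{f(y)+\|z-y\|^2/(2\delta)\}$. For symmetric $X$ put $\mathcal A(X)=A(X_{21},\dots,X_{p1})^\top$, and define

$$
\hat f(X)=\operatorname{env}_{\delta f}(\mathcal A(X)-b),\qquad
\tilde f(V)=\hat f(V^\top V),\qquad
\tilde\psi(V)=-\|V\|^2.
$$

Note that $\hat f(X)$ does not depend on the diagonal of $X$.

As in the analysis of [1], we assume that $\nabla\tilde f$ is $L_{\tilde f}$-Lipschitz on the convex hull of $\mathcal S$. Such a constant exists whenever $f$ is convex. Thus

$$
\tilde f(W)\le\tilde f(V)+\langle\nabla\tilde f(V),W-V\rangle+\tfrac12L_{\tilde f}\|W-V\|_F^2\qquad(V,W\in\mathcal S).\tag{2}
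$$

For $V\in\mathcal S$, the limiting subdifferential $\partial\tilde\psi(V)$ consists of the matrices $-2Vuu^\top$, where $u$ is a unit leading eigenvector of $V^\top V$ [2, Lemma 1 and Remark 4(b)]. This fact serves only to match our notation with that of [1].

## III. Reformulation

The penalty is $g(V)=\|V\|_F^2-\|V\|^2$, which equals $p-\|V\|^2$ on $\mathcal S$. Given $V\in\mathcal S$ and a unit leading eigenvector $u$ of $V^\top V$, put

$$
q=Vu/\|V\|,\qquad x=V^\top q=\|V\|u.
$$

The vector $x$ is the *rank-one projection* of $V$, and the corresponding subgradient is $\Gamma=-2qx^\top$. The vector $q$ has unit length, so $x_j=\langle q,V_j\rangle\in[-1,1]$. The squared singular values of $V$ sum to $p$, so

$$
\|V\|^2\ge p/\operatorname{rank}(V)\ge1.\tag{3}
$$

The squared distance from a unit vector $w$ to the line $\mathbb Rq$ is $1-\langle q,w\rangle^2$. Since $\|x\|=\|V\|$ and $\|W^\top q\|\le\|W\|$, we obtain

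$$
g(V)=\sum_j(1-x_j^2)=\|V-qx^\top\|_F^2,\tag{4}
$$

$$
g(W)\le\sum_j\bigl(1-\langle q,W_j\rangle^2\bigr)\le\|W-qx^\top\|_F^2\qquad(W\in\mathcal S).\tag{5}
$$

## IV. Algorithmic Framework

Fix $L\ge L_{\tilde f}$. A *step* with penalty $\rho>0$ from $V\in\mathcal S$ forms

$$
B=LV-\nabla\tilde f(V),\qquad G=B+2\rho\,qx^\top,\tag{6}
$$

and normalizes the columns of $G$. That is, it returns $V^+\in\mathcal S$ with $G_j=\|G_j\|V_j^+$ for all $j$. If $G_j=0$, any unit vector $V^+_j$ is allowed. This is the closed-form update of [1].

**Algorithm 1 (DCRA [1], with its inner solver).** Choose $V^0\in\mathcal S$ of rank $m$, tolerances $\epsilon\in(0,1)$ and $\epsilon_v>0$, a factor $\sigma>1$, penalties $0<\rho_0\le\rho_{\max}$, and limits $k_{\max},l_{\max}$. Put $\rho_k=\min\{\sigma^k\rho_0,\rho_{\max}\}$. Stage $k=0,\dots,k_{\max}$ runs as follows.

1. Starting at $V^{k,0}=V^k$, take steps $V^{k,l}\mapsto V^{k,l+1}$ with penalty $\rho_k$, until $\|V^{k,l+1}-V^{k,l}\|_F\le\epsilon_v$ or $l=l_{\max}$.
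2. Let $V^{k+1}$ be the last iterate.
3. If $g(V^{k+1})\le\epsilon$, stop. The algorithm then *terminates normally* at $\bar k=k+1$.

Stage $k$ has the objective $\Phi_k=\tilde f+\rho_kg$ and the residual

$$
\mathcal G(V,\Gamma)=\operatorname{dist}\bigl(0,\ \nabla\tilde f(V)+2\rho_kV+\rho_k\Gamma+N_{\mathcal S}(V)\bigr).
$$

Following [1], call $V$ *$\tau$-stationary* if $\mathcal G(V,\Gamma)\le\tau$ for some $\Gamma\in\partial\tilde\psi(U)$ with $U\in\mathcal S$ and $\|U-V\|_F\le\tau$. We write $\Gamma^{k,l}$ for the subgradient used at $V^{k,l}$.

## V. Convergence Analysis

We use three constants, none of which depends on the penalty:

$$
\gamma=\tfrac12(L-L_{\tilde f}),\qquad
\beta=\max_{V\in\mathcal S}\|LV-\nabla\tilde f(V)\|_F,\qquad
\omega=\max_{\mathcal S}\tilde f-\min_{\mathcal S}\tilde f.
$$

**Proposition 1.** Each step $V\mapsto V^+$ with penalty $\rho_k$ and subgradient $\Gamma$ satisfies

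- (i) $\Phi_k(V)-\Phi_k(V^+)\ge\gamma\|V^+-V\|_F^2$;
- (ii) $\mathcal G(V^+,\Gamma)\le(L+L_{\tilde f})\|V^+-V\|_F$.

**Theorem 1.** Let $L>L_{\tilde f}$ and $C=\max\{1,L+L_{\tilde f}\}$. Let $\Phi^\star$ be any lower bound for $\Phi_k$ on $\mathcal S$, such as its optimal value. Among the first $T\ge1$ steps from $V^k$ with penalty $\rho_k$, there is one with

$$
\max\bigl\{\|V^{k,l+1}-V^{k,l}\|_F,\ \mathcal G(V^{k,l+1},\Gamma^{k,l})\bigr\}
\le\frac C{\sqrt T}\sqrt{\frac{2(\Phi_k(V^k)-\Phi^\star)}{L-L_{\tilde f}}}.
$$

Hence a $\tau$-stationary point appears within $O(\tau^{-2})$ steps, and each stage is finite even if $l_{\max}=\infty$.

Termination rests on the following bound for the angle between a new column and the old line $\mathbb Rq$.

**Lemma 1.** In the step (6), for every $j$,

$$
4\rho^2x_j^2\bigl(1-\langle q,V_j^+\rangle^2\bigr)\le\|B_j\|^2.\tag{7}
$$

Consequently, if $x$ has no zero entry, then

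$$
g(V^+)\le\frac{\beta^2}{4\rho^2\min_jx_j^2}.\tag{8}
$$

**Proposition 2.** Suppose that the eigenvector $u$ used at $V^k$ satisfies $\min_j|u_j|\ge\mu>0$. Then $g(V^{k,1})\le\beta^2/(2\mu\rho_k)^2$. If moreover

$$
\rho_k\ge\rho_\sharp:=\beta\max\{\mu^{-1},\epsilon^{-1/2}\},
$$

then every iterate after $V^{k,1}$, in this stage or a later one, satisfies $g\le\epsilon/2$.

To compare this with [1], recall that its thresholds are $\bar\rho=(Lp+\varpi)/(\mu c_0)$, with $c_0\in(0,1)$, and a number $\hat\rho\ge2\varpi_{\rm lin}/\epsilon$. Here

$$
\begin{aligned}
\varpi&=(L+2L_{\tilde f})\sqrt p+\|\nabla\tilde f(E/\sqrt m)\|_F,\\
\varpi_{\rm lin}&=(\tfrac52L+4L_{\tilde f})p+2\sqrt p\,\|\nabla\tilde f(E/\sqrt m)\|_F.
\end{aligned}
$$

The triangle inequality gives $\beta\le\varpi\le\varpi_{\rm lin}$, so $\rho_\sharp\le\max\{\bar\rho,\hat\rho\}$. Thus Proposition 2 contains [1, Lemma 1], and it contains [1, Proposition 2(ii)] with $\bar l=2$.

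The intermediate claim [1, Proposition 2(i)] is not needed. Its conclusion is in fact impossible for $p\ge4$: it raises $\|V\|^2$ by more than $1$ from a value above $p-1$.

**Corollary 1.** Let $L>L_{\tilde f}$ and $\mu>0$. Let $\max\{\rho_0,\rho_\sharp\}\le\rho_\star\le\rho_{\max}$ and $K=\lceil\log_\sigma(\rho_\star/\rho_0)\rceil<k_{\max}$. Suppose that, if stage $K$ is reached, the eigenvector used at $V^K$ satisfies $\min_j|u_j|\ge\mu$. Then Algorithm 1 terminates normally with $\bar k\le K+2$, and its total number of steps is at most

$$
(K+2)\Bigl(1+\frac{\omega+p\sigma^2\rho_\star}{\gamma\epsilon_v^2}\Bigr).
$$

The choice $\rho_\star=\max\{\bar\rho,\hat\rho\}$ gives the bound $O(\log(\rho_\star/\rho_0)/\epsilon_v^2)$ of [1, Corollary 1]. There, the conditions on $\rho_{\max}$ and $k_{\max}$ are tacit, as is the stage to which $\mu$ refers. We need the bound $\mu$ at one stage only. As in [1], the constant obtained this way depends on the penalty. Proposition 4 below removes that dependence.

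We now turn to the quality of the output.

**Theorem 2.** Suppose that Algorithm 1 terminates normally at $\bar k$ and that $\hat f$ is $L_{\hat f}$-Lipschitz on $\Omega$ in the Frobenius norm. Let $x$ be a rank-one projection of $V^{\bar k}$, and put $\bar g=g(V^{\bar k})$. Fix $k^*\in\{0,\dots,\bar k-1\}$, and put $r^*=\operatorname{rank}(V^{k^*})$. Then

$$
\|x\circ x-e\|\le\|x\circ x-e\|_1=\bar g\le\epsilon,\tag{9}
$$

$$
\hat f(xx^\top)-\tilde f(V^{k^*})\le\rho_{\bar k}\|V^{\bar k}\|^2-\rho_{k^*}\frac p{r^*}
+\sum_{j=k^*}^{\bar k-1}(\rho_j-\rho_{j+1})\|V^{j+1}\|^2+L_{\hat f}\,\epsilon.\tag{10}
$$

If also $\tilde f(V^{k^*})\le\upsilon^*$, then

$$
\hat f(xx^\top)-\upsilon^*\le R(\bar g),\qquad
R(t):=\rho_{\bar k}(p-1)+\rho_{k^*}\Bigl(1-\frac p{r^*}\Bigr)+(L_{\hat f}-\rho_{\bar k})t.\tag{11}
$$

Inequalities (9) and (10) are the two numbered conclusions of [1, Theorem 2]. Its last conclusion has $R(\epsilon)$ in place of $R(\bar g)$. The proof there reaches $R(\bar g)$ and then replaces $\bar g$ by $\epsilon$, which is justified only when $\rho_{\bar k}\le L_{\hat f}$. The printed form nevertheless holds much more widely.

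**Proposition 3.** In Theorem 2, assume $\tilde f(V^{k^*})\le\upsilon^*$. Then $\hat f(xx^\top)-\upsilon^*\le R(\epsilon)$ in each of the following cases:

- (i) $(\rho_{\bar k}-L_{\hat f})\epsilon\le n(\rho_{\bar k}-\rho_{\bar k-1})$;
- (ii) $n\ge30$.

Case (i) includes $\rho_{\bar k}\le L_{\hat f}$. It also includes every run with $\rho_{\bar k}<\rho_{\max}$ and $\epsilon\le n(1-1/\sigma)$.

Finally, Lemma 1 also yields a stage length that is uniform in the penalty.

**Proposition 4.** If $L>L_{\tilde f}$, then for every value of $\rho_k$ the number of steps in stage $k$ is at most

$$
(p+1)\Bigl(2+\frac{\omega+p+\beta^2/4}{\gamma\epsilon_v^2}\Bigr).
$$

## VI. A Counterexample

We show that, for every $\epsilon\in(0,1)$, the bound (11) can fail with $R(\epsilon)$ in place of $R(\bar g)$. Take $n=m=2$, so that $p=3$, and let

$$
f(t)=\max\{t,0\},\quad A=(0\ \ 1),\quad b=-\tfrac12+\tfrac\epsilon{20},\quad
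\delta=\tfrac\epsilon{10},\quad \rho_0=\rho_{\max}=\rho=1+\tfrac\epsilon{10}.
$$

Then $\upsilon^*=0$. The envelope $\phi=\operatorname{env}_{\delta f}$ satisfies $\phi(0)=0$, $0\le\phi'\le1$, and $\phi(t)=t-\delta/2$ for $t\ge\delta$. Since $\hat f(X)=\phi(X_{31}-b)$ and $X$ is symmetric, we may take $L_{\hat f}=1/\sqrt2$. Fix any $L>L_{\tilde f}$.

For $0<\theta<\pi/3$, put

$$
V(\theta)=\begin{pmatrix}\cos\theta&1&\cos\theta\\ \sin\theta&0&-\sin\theta\end{pmatrix}.
$$

Start at $V^0=V(\theta_0)$ with $\cos2\theta_0=b$. This matrix has rank $2$, and $\tilde f(V^0)=0=\upsilon^*$.

At $V=V(\theta)$ we have $VV^\top=\operatorname{Diag}(1+2\cos^2\theta,\,2\sin^2\theta)$. Hence $q=(1,0)^\top$ and $x=(\cos\theta,1,\cos\theta)^\top$, up to a common sign. Also $\nabla\tilde f(V)=a\,(V_3,0,V_1)$ with $a=\phi'(\cos2\theta-b)\in[0,1]$. By (6), the next iterate is $V(\theta^+)$, where

$$
0<\frac{\tan\theta^+}{\tan\theta}=\frac{L+a}{L+2\rho-a}\le\frac{L+1}{L+2\rho-1}<1.
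$$

The angles therefore decrease strictly to $0$, and no step has length zero. For $\epsilon_v$ small and $l_{\max}$ large, stage $0$ ends at an arbitrarily small angle $\theta$. Then $g(V^1)=2\sin^2\theta\le\epsilon$, so $\bar k=1$, $k^*=0$ and $r^*=2$. As $\theta\to0$,

$$
\hat f(xx^\top)-\upsilon^*=\phi(\cos^2\theta-b)\to\tfrac32-0.1\,\epsilon,
$$

whereas

$$
R(\epsilon)=\tfrac32\rho+\bigl(\tfrac1{\sqrt2}-\rho\bigr)\epsilon<\tfrac32-0.14\,\epsilon.
$$

## VII. Conclusion

The guarantees for DCRA follow from measuring the columns against their best-fitting line. Freezing the line gives descent, projecting the update gives termination, and the distances to the line give the error of the output. The only part of the three guarantees not recovered as printed is the last inequality of [1, Theorem 2], when $n<30$ and condition (i) of Proposition 3 fails. That range contains counterexamples, and (11) holds throughout it. We have not tried to optimize the number $30$.

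## Appendix A. Proofs of Proposition 1 and Theorem 1

*Proposition 1.* Write $\rho=\rho_k$ and $\Delta=V^+-V$.

(i) Since $\|W\|_F^2=p$ on $\mathcal S$, the function

$$
M(W)=\langle\nabla\tilde f(V),W-V\rangle+\tfrac L2\|W-V\|_F^2+\rho\|W-qx^\top\|_F^2
$$

equals a constant minus $\langle G,W\rangle$ there. So $V^+$ minimizes it on $\mathcal S$. By (2), (5) and (4),

$$
\Phi_k(V^+)+\gamma\|\Delta\|_F^2\le\tilde f(V)+M(V^+)\le\tilde f(V)+M(V)=\Phi_k(V).
$$

(ii) The matrix $G-(L+2\rho)V^+$ lies in $N_{\mathcal S}(V^+)$. Adding it to $\nabla\tilde f(V^+)+2\rho V^++\rho\Gamma$ gives $\nabla\tilde f(V^+)-\nabla\tilde f(V)-L\Delta$, whose norm is at most $(L+L_{\tilde f})\|\Delta\|_F$. ∎

*Theorem 1.* By (i), the squared lengths of the first $T$ steps sum to at most $(\Phi_k(V^k)-\Phi^\star)/\gamma$. Apply (ii) to the shortest of them. ∎

## Appendix B. Proofs of Lemma 1, Proposition 2 and Corollary 1

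*Lemma 1.* Let $\Pi$ be the orthogonal projector onto $(V_j^+)^\perp$. Then $\Pi G_j=0$, that is, $2\rho x_j\Pi q=-\Pi B_j$. Taking squared norms gives (7). Dividing by $4\rho^2x_j^2$, summing over $j$ and using (5) gives (8). ∎

*Proposition 2.* At $V^k$ we have $|x_j|=\|V^k\|\,|u_j|\ge\mu$ by (3). So (8) gives the first claim, and $g(V^{k,1})\le1/4$ when $\rho_k\ge\rho_\sharp$.

If an iterate $V$ has $g(V)\le1/2$, then $x_j^2\ge1/2$ for all $j$ by (4). For any penalty $\rho\ge\rho_\sharp$, (8) then gives

$$
g(V^+)\le\beta^2/(2\rho^2)\le\epsilon/2\le1/2.
$$

The penalties never decrease, so induction completes the proof. ∎

*Corollary 1.* We have $\rho_K\ge\rho_\star\ge\rho_\sharp$, and every stage takes at least one step. By Proposition 2, the algorithm stops by the end of stage $K+1$.

Every step of stage $k$ except the last lowers $\Phi_k$ by at least $\gamma\epsilon_v^2$. On $\mathcal S$, the function $\Phi_k$ varies by at most $\omega+p\rho_k$, and $\rho_k\le\sigma^2\rho_\star$ for $k\le K+1$. The count follows. ∎

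## Appendix C. Proof of Theorem 2

Since $|x_j|\le1$, (9) is a restatement of (4).

Put $V=V^{\bar k}$, $Z=V-qx^\top$ and $Y=xx^\top+\operatorname{Diag}(e-x\circ x)$. Then $Y\in\Omega$, and $\hat f(Y)=\hat f(xx^\top)$ because $\hat f$ ignores the diagonal. From $V^\top q=x$ we get $V^\top V-xx^\top=Z^\top Z$. Hence $V^\top V-Y$ is the off-diagonal part of $Z^\top Z$, and its Frobenius norm is at most $\|Z\|_F^2=\bar g$. Therefore

$$
\hat f(xx^\top)\le\tilde f(V^{\bar k})+L_{\hat f}\,\bar g.
$$

Write $s_j=\|V^j\|^2$. Proposition 1(i) gives $\tilde f(V^{j+1})-\tilde f(V^j)\le\rho_j(s_{j+1}-s_j)$. Summing over $k^*\le j<\bar k$ yields

$$
\hat f(xx^\top)-\tilde f(V^{k^*})\le\rho_{\bar k}s_{\bar k}-\rho_{k^*}s_{k^*}
+\sum_{j=k^*}^{\bar k-1}(\rho_j-\rho_{j+1})s_{j+1}+L_{\hat f}\,\bar g.\tag{12}
$$

By (3), $s_{k^*}\ge p/r^*$, which proves (10). Also $s_{j+1}\ge1$ and $\rho_j\le\rho_{j+1}$, so the sum in (12) is at most $\rho_{k^*}-\rho_{\bar k}$. Substituting $s_{\bar k}=p-\bar g$ proves (11). ∎

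## Appendix D. Proof of Proposition 3

(i) In the last summand of (12), keep $s_{\bar k}=p-\bar g$ instead of replacing it by $1$. This improves the bound in (11) to

$$
R(\bar g)-(\rho_{\bar k}-\rho_{\bar k-1})(n-\bar g).
$$

This expression is affine in $\bar g\in[0,\epsilon]$. It is at most $R(\epsilon)$ at $\bar g=\epsilon$ because $\epsilon<n$, and at $\bar g=0$ by hypothesis.

(ii) By (i), we may assume $\rho_{\bar k}>L_{\hat f}$. We have $r^*\ge2$, since $V^0$ has rank $m\ge2$ and $g(V^k)>\epsilon$ for $0<k<\bar k$. Using $\rho_{k^*}\le\rho_{\bar k}$ and $r^*\le p$, we get

$$
R(\epsilon)\ge\rho_{\bar k}(p-p/r^*-\epsilon)+L_{\hat f}\,\epsilon\ge L_{\hat f}\,p/2.
$$

Let $h(z)=\operatorname{env}_{\delta f}(Az-b)$. For $z\in[-1,1]^n$ put

$$
Y_z=\begin{pmatrix}1&z^\top\\ z&zz^\top+\operatorname{Diag}(e-z\circ z)\end{pmatrix}\in\Omega.
$$

Then $h(z)=\hat f(Y_z)$, so $h$ is continuous on the cube.

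For $z$ in the open cube, $Y_z$ is positive definite, because its Schur complement is $\operatorname{Diag}(e-z\circ z)$. Adding a small vector $d$ to its two off-diagonal blocks keeps it in $\Omega$ and moves it by $\sqrt2\|d\|$. Thus $|h(z+d)-h(z)|\le\sqrt2L_{\hat f}\|d\|$ for all small $d$. It follows that $h$ is $\sqrt2L_{\hat f}$-Lipschitz along segments in the open cube, and by continuity on the closed cube.

Both $\hat f(xx^\top)$ and $\tilde f(V^{k^*})$ are values of $h$ on this cube, whose diameter is $2\sqrt n$. Hence

$$
\hat f(xx^\top)-\upsilon^*\le\hat f(xx^\top)-\tilde f(V^{k^*})\le\sqrt{8n}\,L_{\hat f}\le L_{\hat f}\,p/2\le R(\epsilon),
$$

where we used $32n\le(n+1)^2$ for $n\ge30$. ∎

## Appendix E. Proof of Proposition 4

Write $\rho=\rho_k$. Label each step $V\mapsto V^+$ of the stage by the number $N\in\{0,\dots,p\}$ of indices $j$ with $\rho x_j^2<1$. By (4),

$$
\rho g(V)\ge\rho N-p.
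$$

In (5) with $W=V^+$, bound the terms with these $N$ indices by $1$ and the other terms by (7). This gives

$$
\rho g(V^+)\le\rho N+\beta^2/4.
$$

Suppose that the label $N$ occurs at least twice. From the end of the first step with this label to the start of the last, $\Phi_k$ falls by at most $\omega+p+\beta^2/4$. Each step in between lowers $\Phi_k$ by at least $\gamma\epsilon_v^2$. So each of the $p+1$ labels occurs at most $2+(\omega+p+\beta^2/4)/(\gamma\epsilon_v^2)$ times. ∎

## References

[1] L. Xiao, Y. Qian and S. Pan, "A relaxation method for nonsmooth nonlinear optimization with binary constraints," arXiv:2601.03008, 2026.

[2] Y. Qian and S. Pan, "A relaxation approach to UBPPs based on equivalent DC penalized factorized matrix programs," arXiv:2004.12345, 2020.

[3] Y. Qian, S. Pan and S. Bi, "A matrix nonconvex relaxation approach to unconstrained binary polynomial programs," *Comput. Optim. Appl.*, vol. 84, no. 3, 2023.

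[4] E. C. Chi, H. Zhou and K. Lange, "Distance majorization and its applications," arXiv:1211.3907, 2012.

[5] H. Liu, M.-C. Yue and A. M.-C. So, "On the estimation performance and convergence rate of the generalized power method for phase synchronization," arXiv:1603.00211, 2016.

[6] A. Y. Zhang, "Tightness of SDP and Burer-Monteiro factorization for phase synchronization in high-noise regime," arXiv:2510.01522, 2025.
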